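\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{indentfirst}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Src}{\Sigma_{\mathbf r,\mathbf c}}

\begin{document}

\title{A Short Proof that the Rectangle Loop Algorithm is Uniform and Dominates the Swap Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rectangle Loop algorithm is a Markov chain on binary matrices with fixed margins. Wang proved that it preserves the uniform distribution and dominates the swap algorithm in Peskun's order. We give a simpler proof. Every cell has a weight that depends only on the margins, and the probability of a move is the total weight of the cells it changes. Both assertions can be read from this formula, without examining the reverse move.
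\end{abstract}

\section{Introduction}\label{sec:intro}

Ecologists record which species live at which sites in a binary matrix. To decide whether a pattern in the record is surprising, they compare it with uniformly random binary matrices having the same row and column sums. In the language of networks, the task is to generate a random bipartite graph with prescribed degrees.

One approach is importance sampling, as in Chen et al.\ \cite{CDHL05}. Another is Markov chain Monte Carlo, where the basic method is the swap algorithm \cite{BC89,RJB96,KTV99}. Fu, Qin and Wang \cite{FQW26} recently showed that its lazy version mixes in polynomial time for all feasible margins. Many of its iterations, however, leave the matrix unchanged. In 2019 Wang \cite{Wan19} introduced the Rectangle Loop algorithm to reduce this waste. The main theorem of that paper says that the new chain has the uniform stationary distribution and dominates the swap chain in the order of Peskun \cite{Pes73}. Chakraborty, Bhattacharya and Pati \cite{CBP23} adapted the algorithm to weighted targets, and Nie, Wang and Zhang \cite{NWZ26} extended its search rule to longer loops in their Snake algorithm.

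This paper gives a two-paragraph proof of Wang's theorem, under the same hypotheses and using no earlier result. An iteration of the algorithm visits three cells. The original proof sorts the outcomes by the first cell, and we sort them by the second. The probability of an outcome then depends on that cell alone, and symmetry needs no separate argument.

Section~\ref{sec:existing} recalls the swap algorithm and the earlier arguments. Section~\ref{sec:loop} describes the Rectangle Loop algorithm, Section~\ref{sec:theory} contains the proof, and Section~\ref{sec:examples} illustrates the resulting formula.

\section{Existing Methods}\label{sec:existing}

\subsection{Swap Algorithm}

Let $\Src$ be the set of $m\times n$ binary matrices with row sums $\mathbf r=(r_1,\dots,r_m)$ and column sums $\mathbf c=(c_1,\dots,c_n)$. As in \cite{Wan19}, this set is nonempty and constant rows and columns have been removed, so that
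\[
1\le r_i\le n-1,\qquad 1\le c_j\le m-1\qquad\text{for all } i,j.
\]
A \emph{checkerboard unit} is a $2\times2$ submatrix equal to
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
To \emph{swap} it is to flip its four entries, which preserves the margins. Two matrices related by one swap are called \emph{swappable}.

The swap algorithm draws a uniformly random $2\times2$ submatrix and swaps it if it is a checkerboard unit. For $A\ne B$, its kernel $\Prob_s(A,B)$ is therefore zero unless $A$ and $B$ are swappable, in which case
\[
\Prob_s(A,B)=\frac{1}{\binom m2\binom n2}=\frac{4}{mn(n-1)(m-1)}.
\]
This kernel is symmetric, so it preserves the uniform distribution.

\subsection{Earlier Arguments}

The only earlier proof of the theorem that we know is that of \cite[Theorem~2]{Wan19}. It fixes an orientation of the checkerboard unit and writes the probability of moving from $A$ to $B$ as a sum of four products, one for each starting corner. It then computes four more products for the move from $B$ to $A$ and matches the two lists. Finally, it bounds each product from below. The matching is needed because a given starting corner generally contributes different amounts to the two moves.

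For other loop algorithms, symmetry is usually proved by pairing each forward path with a backward path of equal probability. Barkema and Newman \cite[Section~3.3]{BN98} argue this way for ice models, and Nie, Wang and Zhang \cite[Section~3.1]{NWZ26} do so for the Snake chain, which they also compare with the swap chain. Such a pairing works for the Rectangle Loop algorithm too. It gives only symmetry, however, and domination still requires counting the paths and bounding their probabilities. In the proof below, that count gives both conclusions.

\section{Rectangle Loop Algorithm}\label{sec:loop}

Wang's algorithm looks for a checkerboard unit by walking through the matrix. From a $1$ it moves along the row to a $0$, and from a $0$ it moves along the column to a $1$. Algorithm~\ref{alg:loop} gives one iteration. The two possible values of $A(x_1)$ correspond to the two branches of \cite[Algorithm~3]{Wan19}.

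\begin{algorithm}[ht]
\caption{One iteration of the Rectangle Loop algorithm}\label{alg:loop}
\hspace*{\algorithmicindent}\textbf{Input:} the current matrix $A\in\Src$
\begin{algorithmic}[1]
\State Draw $x_1$ uniformly from the $mn$ cells
\For{$k=1,2$}
  \If{$A(x_k)=1$}
    \State Draw $x_{k+1}$ uniformly from the zeros in the row of $x_k$
  \Else
    \State Draw $x_{k+1}$ uniformly from the ones in the column of $x_k$
  \EndIf
\EndFor
\State If the $2\times2$ submatrix containing $x_1,x_2,x_3$ is a checkerboard unit, swap it; otherwise keep $A$
\end{algorithmic}
\end{algorithm}

We write $\Prob_r$ for the transition kernel. A possible outcome $(x_1,x_2,x_3)$ of the three draws is called a \emph{path}, and its middle cell $x_2$ is called its \emph{pivot}.

\section{Theoretical Results}\label{sec:theory}

For two kernels on a finite set with a common stationary distribution, Peskun's relation $\Prob_1\succeq\Prob_2$ means that $\Prob_1(A,B)\ge\Prob_2(A,B)$ whenever $A\neq B$.

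\begin{theorem}[Wang {\cite[Theorem~2]{Wan19}}]\label{thm:main}
The kernel $\Prob_r$ is symmetric. It thus defines a Metropolis-type chain with acceptance probability $1$ and stationary distribution $\mathrm{Unif}(\Src)$. Moreover, $\Prob_r\succeq\Prob_s$.
\end{theorem}

\begin{proof}
Consider a path with pivot $(i,j)$. Its first draw is among $mn$ cells. Its other two draws are, in some order, among the $n-r_i$ zeros of row $i$ and among the $c_j$ ones of column $j$. So, whatever the current matrix, the path has probability
\[
w_{ij}=\frac{1}{mn\,(n-r_i)\,c_j}.
\]

Let $A\ne B$. If they are not swappable, neither chain moves between them. Otherwise they differ on the four cells of a checkerboard unit, and a path takes $A$ to $B$ exactly when it lies in that unit. Each cell of the unit is the pivot of exactly one such path: its two neighbors in the unit hold the value opposite to its own, and the path runs from the row neighbor to the column neighbor if the cell holds a $0$, and the other way if it holds a $1$. Since $n-r_i\le n-1$ and $c_j\le m-1$, we get
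\begin{equation}\label{eq:main}
\Prob_r(A,B)=\sum_{(i,j):\,A(i,j)\ne B(i,j)}w_{ij}
\;\ge\;\frac{4}{mn(n-1)(m-1)}=\Prob_s(A,B).
\end{equation}
This is the domination, and the sum is symmetric in $A$ and $B$. Hence $\Prob_r$ is a symmetric stochastic matrix, so it preserves the uniform distribution and each of its moves has Metropolis--Hastings ratio $1$.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

This section illustrates \eqref{eq:main} and is not needed for the proof.

\subsection{A Concrete Example}

Take $\mathbf r=\mathbf c=(1,2,1)$. The array of weights and one of the states are
\[
(w_{ij})=\frac1{36}\begin{pmatrix}2&1&2\\4&2&4\\2&1&2\end{pmatrix},
\qquad
B=\begin{pmatrix}0&1&0\\1&1&0\\0&0&1\end{pmatrix}.
\]
The checkerboard units of $B$ occupy the cells $\{2,3\}\times\{2,3\}$, $\{2,3\}\times\{1,3\}$ and $\{1,3\}\times\{2,3\}$. Their total weights are $1/4$, $1/3$ and $1/6$, which leaves probability $1/4$ of staying at $B$. These are the nonzero entries in the second row of the Rectangle Loop matrix in \cite[Table~3]{Wan19}.

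\subsection{The Gain over the Swap Algorithm}

Each weight is a row factor times a column factor. For a swap in rows $i,i'$ and columns $j,j'$, formula \eqref{eq:main} therefore gives
\[
\frac{\Prob_r(A,B)}{\Prob_s(A,B)}
=\frac14\left(\frac{n-1}{n-r_i}+\frac{n-1}{n-r_{i'}}\right)
\left(\frac{m-1}{c_j}+\frac{m-1}{c_{j'}}\right).
\]
The gain is strict unless $r_i=r_{i'}=1$ and $c_j=c_{j'}=m-1$. If all row sums equal $pn$ and all column sums equal $pm$, every swap becomes more likely by the same factor
\[
\frac{(1-1/m)(1-1/n)}{p(1-p)}.
\]
For $m=n=100$ and $p=1/2$ this is about $3.92$. It is close to the fourfold increase in successful swaps observed in \cite[Table~4]{Wan19} for a random matrix of that size and density, whose margins are only approximately constant.

\section{Discussion}\label{sec:discussion}

The algorithm, the theorem and the idea of multiplying the probabilities of the three draws are Wang's. Written out, the sum in \eqref{eq:main} consists of the four products in \cite{Wan19}, and the final estimate is the same. That proof was already elementary, and our contribution is the single observation that the products should be indexed by the pivot. One path probability then replaces eight, and the choice of orientation, the computation of the reverse move and the matching of terms all disappear.

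The observation also explains the design of the algorithm. A swap changes the value at the pivot, but that value decides only whether its row or its column is searched first. It has no effect on the sizes of the two searches.

Theorem~\ref{thm:main} concerns stationarity and one-step probabilities. Since any two matrices in $\Src$ are joined by a sequence of swaps \cite[Theorem~3.1]{Rys57}, inequality \eqref{eq:main} also shows that the chain is irreducible, so its stationary distribution is unique. Convergence to that distribution requires aperiodicity as well. This fails for $m=n=2$, where the chain alternates between two states, and it always holds for the lazy kernel $(I+\Prob_r)/2$.

\begin{thebibliography}{CDHL05}

\bibitem[BC89]{BC89}
Julian Besag and Peter Clifford.
\newblock Generalized Monte Carlo significance tests.
\newblock {\em Biometrika}, 76(4):633--642, 1989.

\bibitem[BN98]{BN98}
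G.~T. Barkema and M.~E.~J. Newman.
\newblock Monte Carlo simulation of ice models.
\newblock {\em Physical Review E}, 57:1155--1166, 1998.
\newblock Section numbers refer to arXiv:cond-mat/9706190.

\bibitem[CBP23]{CBP23}
Abhisek Chakraborty, Anirban Bhattacharya, and Debdeep Pati.
\newblock Fair clustering via hierarchical fair-Dirichlet process.
\newblock {\em arXiv preprint arXiv:2305.17557}, 2023.

\bibitem[CDHL05]{CDHL05}
Yuguo Chen, Persi Diaconis, Susan~P. Holmes, and Jun~S. Liu.
\newblock Sequential Monte Carlo methods for statistical analysis of tables.
\newblock {\em Journal of the American Statistical Association}, 100(469):109--120, 2005.

\bibitem[FQW26]{FQW26}
Weibo Fu, Qian Qin, and Guanyang Wang.
\newblock Spectral gap for the binary fixed-margin swap chain.
\newblock {\em arXiv preprint arXiv:2606.22636}, 2026.

\bibitem[KTV99]{KTV99}
Ravi Kannan, Prasad Tetali, and Santosh Vempala.
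\newblock Simple Markov-chain algorithms for generating bipartite graphs and tournaments.
\newblock {\em Random Structures \& Algorithms}, 14(4):293--308, 1999.

\bibitem[NWZ26]{NWZ26}
Zipei Nie, Guanyang Wang, and Peng Zhang.
\newblock The Snake algorithm: a rejection-free sampler for binary matrices with fixed margins.
\newblock {\em arXiv preprint arXiv:2608.17531}, 2026.

\bibitem[Pes73]{Pes73}
Peter~H. Peskun.
\newblock Optimum Monte-Carlo sampling using Markov chains.
\newblock {\em Biometrika}, 60(3):607--612, 1973.

\bibitem[RJB96]{RJB96}
A.~Ramachandra Rao, Rabindranath Jana, and Suraj Bandyopadhyay.
\newblock A Markov chain Monte Carlo method for generating random $(0,1)$-matrices with given marginals.
\newblock {\em Sankhy\=a, Series A}, 58:225--242, 1996.

\bibitem[Rys57]{Rys57}
Herbert~J. Ryser.
\newblock Combinatorial properties of matrices of zeros and ones.
\newblock {\em Canadian Journal of Mathematics}, 9:371--377, 1957.

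\bibitem[Wan19]{Wan19}
Guanyang Wang.
\newblock A fast MCMC for the uniform sampling of binary matrices with fixed margins.
\newblock {\em arXiv preprint arXiv:1904.03836}, 2019.
\newblock Journal version: {\em Electronic Journal of Statistics}, 14(1):1690--1706, 2020. Numbering and comparisons refer to the arXiv version.

\end{thebibliography}

\end{document}
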